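\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Audit Budgets for Dominant-Strategy Truthfulness\\ Under Arbitrary Allocation Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agencies that allocate scarce resources using self-reported features can audit only a few applicants. An applicant who fails an audit is fined and disqualified, and the allocation is recomputed. Catching one liar can therefore open a place for another whom nobody has checked.

We study how many audits make truthful reporting a dominant strategy in this setting. Suppose that at most $k$ of $n$ agents are served, service is worth at most $1$, audits are accurate, and the fine is $c>0$. We show that \emph{every} allocation rule can be made truthful with at most $k+1+(k/c+1/2)\ln(n/k)$ sequential audits, using the rule as a black box and no prior. For fixed $c$ and $\ln^3 n\ll k\ll n$, the leading term $(k/c)\ln(n/k)$ is optimal, including its constant, over rules that may use lotteries. If audits are confined to $r$ rounds and $(r+1)k\le n\le k^2$, the worst-case budget is $n/(1+c)^r$, up to a factor $O(r^2)$ and an additive $rk$. When disqualifying one agent never evicts another, as in top-$k$ allocation and optimal assignment, $\lceil k/c\rceil$ audits in one round suffice, and this is optimal in the worst case for large $n$. Without that property, one round can be very costly. For fixed $c$ and $d$, the worst-case budget is $\Theta(k^d)$ under $d$ overlapping systems of quotas. It is $\Omega(n)$ when agents may need several units, even with $k=O(\log n)$.
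\end{abstract}

\section{Introduction}

Scarce social services are often assigned by algorithms whose inputs come partly from the applicants. The algorithm may simply rank applicants by a learned score. It may also match households to different interventions according to predicted outcomes \citep{kube}, or maximize a total score subject to quotas and capacities. In each case an applicant may profit from a false report. Work on strategic classification usually limits such behavior through an assumed cost of changing features \citep{hardt}. \citet{edv} instead give the agency a fixed number of audits and a bounded fine. They find an optimal Bayesian audit policy for threshold allocation and an additive approximation for top-$k$ allocation.

Their Bayesian guarantees concern one liar among honest agents. An agency would like a guarantee that holds however many others lie, and that applies to the algorithm it actually runs. The obstacle is a feature of their model: the resource forfeited by a caught liar goes to someone else. When several agents lie, audits change who wins, so auditing the apparent winners is not enough. In fact, uniformly auditing the top $k$ can leave a liar certain to win and certain to escape audit (Example~\ref{ex:fail}). This contradicts the dominant-strategy optimality stated for that policy in their Theorem~6.

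Related work on verification largely avoids this obstacle. \citet{bdl} and \citet{mz} design Bayesian mechanisms for a single good. \citet{ek} cap the number of audits, but their mechanisms are Bayesian and may cancel the allocation when a lie is found. \citet{dyz} optimize against the worst equilibrium, with a budget on the expected number of audits. Three papers are closer to ours. \citet{ftz} obtain dominant-strategy mechanisms by verifying critical agents, discarding liars and recomputing. We borrow that loop, but they choose the allocation rule and count audits only on truthful profiles. \citet{bansal} verify priority claims within deferred acceptance, with no cap on audits. \citet{ertemel} studies the division of an estate with two claim levels, and observes that catching one liar can reward another. His policy audits all high claims or none, and minimizes the expected number of audits. To our knowledge, no earlier result gives dominant-strategy truthfulness for an arbitrary rule under a nontrivial cap that holds whatever the agents do.

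We consider any rule that serves at most $k$ of $n$ agents, where service is worth at most $1$ and the fine is $c>0$. Our main result is that, for fixed $c$ and $\ln^3n\ll k\ll n$, the least budget that works for every such rule is
\[
(1+o(1))\,\frac kc\,\ln\frac nk .
\]
The policy repeatedly audits a provisional winner, recomputes the allocation, and stops at a suitably distributed random time (Theorem~\ref{thm:general}). It applies for all $n$, $k$ and $c>0$. The matching lower bound holds against every adaptive policy and uses a rule with a lottery (Theorem~\ref{thm:log}). The policy can also be run in batches, and its trade-off between audits and rounds is nearly optimal when $n\le k^2$ (Theorem~\ref{thm:rounds}).

We then ask when a single round is enough. If disqualifying one agent never evicts another, $\lceil k/c\rceil$ audits suffice, whatever $n$ is (Theorem~\ref{thm:subst}). For top-$k$ allocation with $B$ audits and $n>k+B$, the worst-case optimal policy audits uniformly among the top $k+B$ (Theorem~\ref{thm:topk}). Natural constraints destroy this economy. For fixed $c$ and $d$, the worst-case one-round budget under $d$ overlapping systems of quotas is $\Theta(k^d)$ (Theorem~\ref{thm:quota}). With multi-unit needs it is a constant fraction of the whole population, even when $k$ is logarithmic in $n$ (Theorem~\ref{thm:packing}).

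Thus scarcity by itself keeps the audit budget nearly proportional to the supply, provided the agency can react to its findings. An agency that must choose all its audits at once has to consider how its rule fills vacancies.

\section{Preliminaries}

We use the model of \citet{edv}, with a general allocation rule and with audits that may be sequential. Each agent $i\in[n]$ has known features $\mathbf x_i$ and private features $\mathbf z_i$, and reports $\mathbf z_i'$. The agent is a \emph{liar} if $\mathbf z_i'\ne\mathbf z_i$. We write $L$ for the set of liars.

A \emph{$k$-rule} takes the known features, the reports and a set $R$ of disqualified agents. It returns a possibly random set of at most $k$ agents outside $R$, who are \emph{served}. Suppressing the features and reports, let $\alpha_i(R)$ be the probability that $i$ is served. Then $\sum_i\alpha_i(R)\le k$, and $\alpha_i(R)=0$ for $i\in R$. The \emph{top-$k$ rule} serves the $k$ agents outside $R$ with the highest scores $f(\mathbf x_i,\mathbf z_i')$, breaking ties by index.

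Events occur in the following order.
\begin{enumerate}
\item The principal announces the rule and a randomized audit policy.
\item The agents submit their reports.
\item The principal audits a set $S$ of at most $B$ agents. An audit reveals whether the agent is a liar.
\item Each agent in $R=S\cap L$ pays the fine $c>0$, and the rule is run with $R$ disqualified.
\end{enumerate}
An agent's payoff is its value for the service received, which lies in $[0,1]$ and is $0$ if it is not served, minus any fine. The bound $|S|\le B$ must hold in every run. An \emph{$r$-round} policy audits in at most $r$ batches, each chosen after seeing the results of the earlier ones. A \emph{sequential} policy may use any number of rounds.

\begin{definition}[$\varepsilon$-DSIC]
A policy is $\varepsilon$-dominant-strategy incentive compatible ($\varepsilon$-DSIC) if no agent can raise its expected payoff by more than $\varepsilon$ by lying, whatever the true types and reports of the others. It is DSIC if this holds with $\varepsilon=0$.
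\end{definition}

\begin{definition}[$\varepsilon$-deterrent]
A policy is $\varepsilon$-deterrent at a report profile if
\begin{equation}\label{eq:det}
\E[\alpha_i(R)]-c\,\Prob(i\in R)\le\varepsilon\qquad\text{for all }L\subseteq[n]\text{ and }i\in L .
\end{equation}
\end{definition}

Most of our lower bounds use \emph{claim instances}. Here the only private feature is an eligibility bit, service is worth $1$, and an agent who reports $0$ is treated as disqualified but is not fined. Such an instance is specified by the rule's behavior when everyone reports $1$.

\begin{lemma}\label{lem:det}
Let $\varepsilon\ge0$. A policy that is $\varepsilon$-deterrent at every report profile is $\varepsilon$-DSIC. In a claim instance, an $\varepsilon$-DSIC policy is $\varepsilon$-deterrent at the profile where everyone reports $1$.
\end{lemma}

\begin{proof}
An honest agent's payoff is nonnegative, and a liar's expected payoff is at most the left side of \eqref{eq:det}. This gives the first statement. For the second, let $L$ be the set of agents whose true bit is $0$. An agent $i\in L$ gets $0$ by telling the truth, and gets exactly the left side of \eqref{eq:det} by reporting $1$.
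\end{proof}

\begin{example}\label{ex:fail}
Consider the top-$k$ rule with $f(x,z)=z\in\{0,1\}$, service worth $1$, $B\ge1$ and $n>k+B$. Every agent has $z=0$ and reports $1$. The policy \textsc{uniform-k} of \citet{edv} audits $\min(B,k)$ of the first $k$ agents. At least one is disqualified, so agent $k+1$ is served and is never audited. Had it told the truth, it would have been ranked last and gone unserved. Its gain from lying is $1$, the largest possible, however large the fine.
\end{example}

Reassignment is the source of the difficulty. If forfeited resources could be destroyed, auditing $\lceil k/(1+c)\rceil$ random winners would make any $k$-rule DSIC. Like \citet{edv}, we require that they be reassigned.

\section{Design of Audit Policies}

\subsection{Arbitrary Allocation Rules}

Suppose the principal keeps auditing provisional winners. A liar who is a provisional winner at some stage gains if the process stops there, and risks a fine if it continues. A random stopping time can balance these effects at every stage but the last. A few blind audits cover the last stage.

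\begin{definition}[\textsc{recompute}]
Fix integers $0\le b\le n$, $1\le m\le k$ and $T\ge0$. Put $\mu=m/k$ and $\Lambda=(1+c)(1+c\mu)^T$. Draw $\tau\in\{0,\dots,T\}$, independently of everything else, with
\[
\Prob(\tau\ge t)=G_t:=\frac{(1+c)(1+c\mu)^{T-t}-1}{\Lambda-1}.
\]
Audit a uniformly random set of $b$ agents. Then repeat the following step $\tau$ times. Run the rule with the liars found so far disqualified, pad its output with blanks to $k$ entries, and audit $m$ of the entries chosen uniformly at random.
\end{definition}

The policy uses at most $b+mT$ audits, $T+1$ rounds and $T$ calls to the rule.

\begin{theorem}\label{thm:general}
For every $k$-rule, a liar's expected payoff under \textsc{recompute} satisfies
\[
\E[\alpha_i(R)]-c\,\Prob(i\in R)\le\frac{c}{\Lambda-1}\Bigl(1-\frac{\Lambda b}{n}\Bigr).
\]
In particular, the policy is DSIC if $\Lambda b\ge n$.
\end{theorem}

\begin{proof}
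Fix the reports, $L$ and $i\in L$. Imagine running all $T$ steps, and let $R_t$ be the set of liars found after $t$ of them. Put $w_t=\E[\alpha_i(R_t)]$ and $a_t=\Prob(i\in R_t)$. Given $R_t$, step $t+1$ catches $i$ for the first time with probability $\mu\alpha_i(R_t)$. Hence
\[
a_0=b/n,\qquad a_{t+1}=a_t+\mu w_t,\qquad w_T\le1-a_T .
\]
Let $p_t=\Prob(\tau=t)$ and $\varepsilon=c/(\Lambda-1)$. The formula for $G_t$ gives $p_T=\varepsilon$, and for $t<T$ it gives $p_t=G_t-G_{t+1}=\mu(cG_{t+1}+\varepsilon)$. The quantity to be bounded is therefore
\begin{align*}
\sum_{t=0}^Tp_t(w_t-ca_t)
&=p_Tw_T+\sum_{t<T}(p_t-c\mu G_{t+1})w_t-ca_0\\
&=\varepsilon(w_T+a_T-a_0)-ca_0\;\le\;\varepsilon-(\varepsilon+c)a_0 .
\end{align*}
Since $\varepsilon+c=\varepsilon\Lambda$, this is the stated bound.
\end{proof}

\begin{corollary}\label{cor:general}
Let $1\le k\le n$. Every $k$-rule has
\begin{enumerate}
\item[(a)] a sequential policy with at most $k+1+(k/c+1/2)\ln(n/k)$ audits under which truthful reporting is strictly dominant;
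\item[(b)] for each $r\ge1$, an $r$-round DSIC policy with at most $\lceil n/(1+c)^r\rceil+(r-1)k$ audits;
\item[(c)] for each $B$, a sequential $\varepsilon$-DSIC policy with $B$ audits and $\varepsilon=c/\bigl((1+c)(1+c/k)^B-1\bigr)$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), take $b=k$, $m=1$ and $T=\lceil\ln(n/k)/\ln(1+c/k)\rceil$. Then $\Lambda b>n$, so every lie has negative expected payoff. The count follows from $1/\ln(1+x)\le1/x+1/2$. For (b), take $b=\lceil n/(1+c)^r\rceil$, $m=k$ and $T=r-1$. For (c), take $b=0$, $m=1$ and $T=B$.
\end{proof}

\subsection{Substitutable and Top-$k$ Allocation}

For many rules, both the logarithm and the adaptivity can be removed.

\begin{definition}[Substitutable]
A rule is \emph{substitutable} if, at every report profile, $\alpha_i(R)\le\alpha_i(R')$ whenever $R\subseteq R'$ and $i\notin R'$.
\end{definition}

The greedy rule on a matroid is substitutable. It serves $i\notin R$ exactly when $i$ is not spanned by the higher-ranked agents outside $R$, and that span shrinks as $R$ grows. This covers top-$k$ allocation, with or without caps on disjoint groups.

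Maximum-weight assignment of agents to $k$ service slots is also substitutable, provided ties are broken so that all matchings have distinct weights. Remove one agent. The old and new optimal matchings differ by at most one alternating path, which starts at that agent, since any other component could be exchanged to improve one of them. The path ends at a vacated slot or at a newly served agent. Hence nobody else loses service.

\begin{definition}[\textsc{window}]
Fix $B\ge1$ and $\gamma\in(0,1)$. Generate a sequence of draws as follows, without auditing anyone. Let $S_t$ be the set of agents among the last $\min(B,t)$ of the first $t$ draws. Draw $t+1$ is agent $i$ with probability $\alpha_i(S_t)/k$, and is blank with the remaining probability. Choose $\tau$ independently with $\Prob(\tau=t)=(1-\gamma)\gamma^t$ for $t\ge0$, and audit $S_\tau$ in one round.
\end{definition}

\begin{theorem}\label{thm:subst}
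Every substitutable $k$-rule has, for each $B\ge1$, a one-round policy with $B$ audits that is $\varepsilon$-deterrent at every profile, where
\[
\varepsilon=\frac{\max(0,\,k-cB)}{k+B}.
\]
Thus $\lceil k/c\rceil$ audits suffice for DSIC. If $B\ge k/c+1$, then \textsc{window} with $\gamma=(k/(cB))^{1/B}$ is DSIC and makes at most $B^2$ calls to the rule in expectation.
\end{theorem}

\begin{proof}
Let $S=S_\tau$, $p=\E[\alpha_i(S)]$ and $B_\gamma=\gamma+\dots+\gamma^B$. We count as in Little's law \citep{little}. A member of $S_t$ cannot be draw $t+1$, so the agents within a window are distinct. Hence
\[
\Prob(i\in S_t)=\frac1k\sum_{j=1}^{\min(B,t)}\E[\alpha_i(S_{t-j})].
\]
Multiplying by $(1-\gamma)\gamma^t$ and summing over $t$ gives $\Prob(i\in S)=pB_\gamma/k$. Since $p+\Prob(i\in S)\le1$, we also have $p\le k/(k+B_\gamma)$.

Now let $i\in L$. If $i\in S$, then $\alpha_i(S\cap L)=0$. Otherwise $\alpha_i(S\cap L)\le\alpha_i(S)$ by substitutability. The left side of \eqref{eq:det} is therefore at most
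\[
p\Bigl(1-\frac{cB_\gamma}{k}\Bigr)\le\frac{\max(0,\,k-cB_\gamma)}{k+B_\gamma}.
\]
Let $\gamma\to1$ and take a limit point of the distributions of $S$. Condition \eqref{eq:det} is linear in that distribution, so the first statement follows.

For the stated $\gamma$ we have $B_\gamma\ge B\gamma^B=k/c$, which gives DSIC. The expected number of calls is $\gamma/(1-\gamma)\le B/\ln(cB/k)$. This is at most $B^2$, because $cB/k\ge B/(B-1)$.
\end{proof}

For top-$k$ allocation there is a simpler policy, and it is optimal. Let \textsc{waitlist} audit a uniformly random set of $B$ agents among the $k+B$ with the highest reported scores.

\begin{theorem}\label{thm:topk}
Let $n>k+B$ and $\varepsilon^*=\max(0,k-cB)/(k+B)$. For the top-$k$ rule with any score function, \textsc{waitlist} is $\varepsilon^*$-DSIC. In the instance of Example~\ref{ex:fail}, no policy with $B$ audits, even a sequential one, is $\varepsilon$-DSIC for any $0\le\varepsilon<\varepsilon^*$.
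\end{theorem}

\begin{proof}
At most $B$ agents are disqualified, so only the top $k+B$ can be served. Under \textsc{waitlist}, each of them is audited with probability $B/(k+B)$. A liar among them therefore gets at most $(k-cB)/(k+B)$, and any other liar gets $0$.

For the converse, let everyone have $z=0$ and report $1$. Under any policy, the first $k+B$ agents together receive $k$ units and pay at most $cB$. One of them thus has expected payoff at least $(k-cB)/(k+B)$. By telling the truth it would be ranked last and get $0$.
\end{proof}

So top-$k$ allocation is already the hardest substitutable rule. It needs $k/c$ audits, whereas $k/(1+c)$ suffice when all other agents are honest.

\begin{remark}
Known features can lower this budget. Suppose that, given the other reports, all but $K$ of the top $k$ agents would remain in the top $k$ even with their lowest-scoring possible type. These agents are certain to be served if they tell the truth, so they need no audit. Sampling among the other $K$ and the next $B$ in line gives the same guarantee at that profile, with $K$ in place of $k$.
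\end{remark}

\section{Limits of Policy Effectiveness}

Each lower bound in this section concerns a claim instance in which everyone reports $1$. By Lemma~\ref{lem:det}, it is enough to show that \eqref{eq:det} fails there.

\subsection{The Number of Audits}

We first show that the leading term in Corollary~\ref{cor:general}(a) cannot be improved. The hard instance hides one distinguished liar, the \emph{target}. Every other liar who is caught rules out a small fraction of the candidates for the target. The rule holds a lottery among the remaining candidates. We arrange that each audit raises the target's chance in this lottery by slightly more than it raises the target's expected fine. The technical issue is that the principal also learns from audits of honest agents, which the rule ignores.

\begin{theorem}\label{thm:log}
For every $c>0$ and $\eta\in(0,1)$ there is $M$ with the following property. Whenever $M\ln^3n\le k\le n/M$, some randomized $k$-rule has no sequential DSIC policy with at most $(1-\eta)(k/c)\ln(n/k)$ audits.
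\end{theorem}

\begin{proof}
We use three standard bounds for a binomial variable $Z$ with $s$ trials and $\beta\in(0,1]$. If $\E Z\le\nu$, then $\Prob(Z\ge(1+\beta)\nu)\le e^{-\beta^2\nu/3}$. Also, $\Prob(|Z-\E Z|>\beta\E Z)\le2e^{-\beta^2\E Z/3}$ and $\Prob(|Z-\E Z|>v)\le2e^{-2v^2/s}$.

\medskip\noindent\emph{Parameters.}
We may assume $\eta\le1/4$. Put $\theta=\eta/25\le1/100$, $\delta=\theta^2$, $\ell=\ln(n/k)$, and
\[
B=\Bigl\lfloor(1-\eta)\frac{k\ell}{c}\Bigr\rfloor,\qquad
q=\frac{(1+20\theta)c}{\delta k},\qquad
h=\Bigl\lfloor\frac{(1-\theta)\ell}{\delta}\Bigr\rfloor,\qquad
g=\frac{4\ln^3n}{\theta^6}.
\]
Let $y(s)=(1-\delta)^{-s}/n$ and $\bar y=y(h+1)$. Since $-\ln(1-\delta)\le\delta/(1-\delta)$, we have $\bar y\le2e^{\ell/(1+\theta)}/n$, and so $k\bar y\le2e^{-\theta\ell/2}$. For large $M$, therefore,
\begin{equation}\label{eq:par}
q\le\tfrac13,\qquad g\le\theta k/c,\qquad k\bar y\le\min(1,\theta c),\qquad(B+g+1)\bar y\le\theta .
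\end{equation}
The last inequality implies $B<n$.

\medskip\noindent\emph{The rule.}
Each agent $j$ is given a set $E_j\subseteq[n]$. Let $U(R)=[n]\setminus\bigcup_{j\in R}E_j$. The rule serves a uniformly random $k$-subset of $U(R)\setminus R$, or the whole set if it has fewer than $k$ members.

For a sequence $j_1,\dots,j_t$ of distinct agents, let $N_a(s)$ be the number of $l\le s$ with $a\in E_{j_l}$. Call $a$ \emph{atypical} for the sequence if $|N_a(s)-\delta s|>\theta/q$ for some $s\le t$. We choose the sets $E_j$ so that:
\begin{enumerate}
\item[(P1)] $1-\theta\le y(|R|)\,|U(R)|\le1+\theta$ whenever $|R|\le h+1$;
\item[(P2)] every sequence of at most $B$ distinct agents has at most $g$ atypical agents.
\end{enumerate}
To see that this is possible, put each $a$ in each $E_j$ independently with probability $\delta$. For $|R|\le h+1$, the size $|U(R)|$ is binomial with mean $1/y(|R|)\ge k$. So (P1) fails with probability at most $2(n+1)^{h+1}e^{-\theta^2k/3}$, which is below $1/2$ for large $M$.

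For (P2), it suffices to consider sequences of length exactly $B$. Fix one, and put $\xi=\theta^6k/(2c\ln n)$. We have $q\le1.2c/(\theta^2k)$ and $B\le k\ln n/c$. For large $M$, each agent is therefore atypical with probability at most
\[
2B\exp\Bigl(-\frac{2\theta^2}{q^2B}\Bigr)\le2Be^{-2\xi}\le\frac{e^{-\xi}}{n}.
\]
These events are independent across agents. Hence more than $g$ of them occur with probability at most $e^{-\xi g}=\exp(-2k\ln^2n/c)$. There are at most $n^B\le\exp(k\ln^2n/c)$ sequences, so (P2) also fails with probability below $1/2$. Fix sets with both properties.

\medskip\noindent\emph{The liars.}
Choose the target $i^*$ uniformly from $[n]$. Give every agent an independent coin that shows heads with probability $q$. The liars are $i^*$ and every agent $j$ whose coin shows heads and for whom $i^*\notin E_j$. We show that the target's expected payoff is positive against every deterministic policy with at most $B$ audits. Averaging then shows that every randomized policy violates \eqref{eq:det} with $\varepsilon=0$ for some $L$ and $i$.

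Fix a deterministic policy, which we may assume never repeats an audit. Let $j_1,j_2,\dots$ be the agents it audits. Define:
\begin{itemize}
\item $R_t$, the set of liars other than $i^*$ among $j_1,\dots,j_t$, and $Y_t=y(|R_t|)$;
\item $X_t$, the set consisting of $j_1,\dots,j_t$ and all agents atypical for that sequence;
\item $g_t$, the number of agents that first become atypical at step $t$, so that $\sum_tg_t\le g$.
\end{itemize}
Let $\sigma$ be the first time $t$ at which $i^*\in X_t$ (\emph{exposure}), or $|R_t|=h+1$ (\emph{overflow}), or the policy halts. The sequence $Y_t$ is nondecreasing, with $Y_0=1/n$ and $Y_\sigma\le\bar y$.

\medskip\noindent\emph{One audit.}
Condition on $\sigma\ge t$ and on the results of the first $t-1$ audits. This determines $j_t$, $g_t$, $R=R_{t-1}$ and $Y=Y_{t-1}$. The target lies in $V=U(R)\setminus X_{t-1}$. For $a\in V$, the likelihood of the results given $i^*=a$ is
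\[
q^{|R|}(1-q)^{\,t-1-|R|-N_a(t-1)} .
\]
No member of $V$ is atypical, so these likelihoods differ by a factor of at most $(1-q)^{-2\theta/q}\le e^{3\theta}$. By (P1), (P2) and \eqref{eq:par}, $|V|\ge(1-\theta)/Y-B-g\ge(1-2\theta)/Y$. Thus each agent is the target with conditional probability at most
\[
\frac{e^{3\theta}Y}{1-2\theta}\le(1+6\theta)Y .
\]
This has two consequences. First, exposure occurs at step $t$ with conditional probability at most $(1+6\theta)(1+g_t)Y$.

Second, (P1) applied to $R$ and $R\cup\{j_t\}$ gives $|U(R)\cap E_{j_t}|\le(2\theta+\delta)/Y\le3\theta/Y$. Also $1\le\theta/Y$. Hence $i^*\in E_{j_t}\cup\{j_t\}$ with conditional probability at most $4\theta(1+6\theta)\le5\theta$. The coin of $j_t$ is independent of the target and of the results so far. So $j_t$ joins $R_t$ with conditional probability at least $(1-5\theta)q$, in which case $Y_t-Y\ge\delta Y$. The conditional expectation of $Y_t-Y$ is therefore at least $(1-5\theta)q\delta Y$.

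\medskip\noindent\emph{Summing over audits.}
Let $H=\E\sum_{t=1}^{\sigma}Y_{t-1}$. The second consequence gives
\[
H\le\frac{\E Y_\sigma}{(1-5\theta)q\delta}\le(1-12\theta)\frac kc\,\E Y_\sigma ,
\]
because $(1-5\theta)(1+20\theta)(1-12\theta)\ge1$ for $\theta\le1/100$. Since $\sum_{t\le\sigma}g_tY_{t-1}\le gY_\sigma$, the first consequence gives
\begin{equation}\label{eq:exp}
\Prob(\text{exposure})\le(1+6\theta)(H+g\,\E Y_\sigma)\le(1+6\theta)(1-11\theta)\frac kc\,\E Y_\sigma .
\end{equation}
Overflow requires at least $h+1$ heads among the coins of the audited agents. Taken in audit order, these coins are independent. We have $qB\le\nu:=(1-5\theta)\ell/\delta$ and $h+1\ge(1+4\theta)\nu$. Hence
\begin{equation}\label{eq:over}
\Prob(\text{overflow})\le e^{-16\theta^2\nu/3}\le(k/n)^5 .
\end{equation}

If neither event occurs, the policy halts with $R_\sigma$ disqualified and $i^*\in U(R_\sigma)\setminus R_\sigma$. By (P1) and \eqref{eq:par}, the target is then served with probability at least $(1-\theta)kY_\sigma$. Otherwise its payoff is at least $-c$, and $-c\ge(1-\theta)kY_\sigma-(1+\theta)c$ by \eqref{eq:par}. Its expected payoff is thus at least
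\[
(1-\theta)k\,\E Y_\sigma-(1+\theta)c\,\bigl(\Prob(\text{exposure})+\Prob(\text{overflow})\bigr).
\]
Substitute \eqref{eq:exp} and \eqref{eq:over}, and use $(1+\theta)(1+6\theta)(1-11\theta)\le1-4\theta$ and $Y_\sigma\ge1/n$. The payoff is at least $3\theta k/n-2c(k/n)^5$, which is positive for large $M$.
\end{proof}

\begin{corollary}
Fix $c>0$, and let $k/\ln^3n\to\infty$ and $n/k\to\infty$. The least budget with which every $k$-rule has a DSIC policy is $(1+o(1))(k/c)\ln(n/k)$.
\end{corollary}

\begin{proof}
Combine Corollary~\ref{cor:general}(a) with Theorem~\ref{thm:log}.
\end{proof}

\subsection{The Number of Rounds}

In Corollary~\ref{cor:general}(b), each extra round divides the main term of the budget by $1+c$. For $n\le k^2$, this rate is the best possible.

\begin{theorem}\label{thm:rounds}
Let $r\ge1$ and $(r+1)k\le n\le k^2$. There is a deterministic $k$-rule for which every $r$-round DSIC policy has
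\[
B\ge\frac{n}{4r(r+1)(1+c)^{r+1}} .
\]
\end{theorem}

\begin{proof}
The construction is a pointer-chasing game. Let $s=\lfloor n/((r+1)k)\rfloor$, so that $1\le s\le k$, and let $k'=s\lfloor k/s\rfloor$. Then $sk'\ge n/(4(r+1))$. Form levels $0,\dots,r$, each with $s$ blocks of $k'$ agents. Number the blocks of a level, and the positions in a block, from $0$. Leftover agents are never served.

The rule starts at block $0$ of level $0$. While the current block contains a disqualified agent and is not at level $r$, the rule takes the least disqualified position $p$ and moves to block $p\bmod s$ of the next level. It serves the agents outside $R$ in the block where it stops.

Draw positions $p_0,\dots,p_r$ independently and uniformly, and set $p_{-1}=0$. Let $i_t$ be the agent at position $p_t$ of block $p_{t-1}\bmod s$ of level $t$. The liars are $i_0,\dots,i_r$. Let $u_t$ be the payoff of $i_t$, and put $\Phi=\sum_t(1+c)^tu_t$. DSIC implies $\E\Phi\le0$.

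Fix the policy's random choices. Call a run \emph{orderly} if every audited $i_t$ with $t\ge1$ is audited in a later round than $i_{t-1}$. In an orderly run, the liars caught are $i_0,\dots,i_{v-1}$ for some $v\le r$. Then $i_v$ is served and the later liars get $0$, so
\[
\Phi=(1+c)^v-c\sum_{t<v}(1+c)^t=1 .
\]
In every run, $\Phi\ge-c\sum_{t\le r}(1+c)^t=1-(1+c)^{r+1}$.

Suppose a run is not orderly. Consider the first round in which some $i_t$, $t\ge1$, is audited although $i_{t-1}$ was not audited in an earlier round. None of $i_{t-1},\dots,i_r$ was caught before this round. Hence $i_t$ is also audited in the run whose only liars are $i_0,\dots,i_{t-2}$. That run depends only on $p_0,\dots,p_{t-2}$, while $i_t$ is uniform on level $t$ and independent of them. For each $t$, this event has probability at most $B/(sk')$. Therefore
\[
0\ge\E\Phi\ge1-(1+c)^{r+1}\,\frac{rB}{sk'},
\]
which gives the bound.
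\end{proof}

In particular, fix $c$ and let $n=k^{1+\beta}$ for a constant $\beta\in(0,1]$. Then $(1+o(1))\log_{1+c}(n/k)$ rounds are necessary and sufficient to handle every $k$-rule with $k^{1+o(1)}$ audits.

\subsection{One Round in Special Cases}

The last two hard rules were built for the purpose. We now show that a single round can also be inadequate for ordinary score-maximizing rules. In the first setting there are rooms, and each agent has a list of acceptable rooms and needs a given number of them. Lists and needs are known features. The \emph{packing rule} assigns rooms so as to maximize the total score of the agents served.

\begin{theorem}\label{thm:packing}
For every $c>0$ there is $C$ with the following property. Whenever $n\ge2$ and $C\ln n\le k\le n$, there is a packing instance with $n$ agents and at most $k$ rooms in which every one-round $\frac1{4(1+c)}$-DSIC policy has
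\[
B\ge\frac{n}{4(1+c)^2}.
\]
\end{theorem}

\begin{proof}
Put $\kappa=1/(1+c)$, $s=\lceil22/\kappa\rceil$, $p=\lfloor k/s\rfloor$ and $t=\lceil\kappa p/4\rceil$. For large $C$ we have $2^t\ge n$. Arrange $ps$ rooms in $p$ rows of $s$. A \emph{list} consists of one room from each row. The fraction of lists that share at least $t$ rooms with a given list is at most
\[
\binom pts^{-t}\le\Bigl(\frac{ep}{ts}\Bigr)^t\le2^{-t}.
\]
Greedy selection, as in the Gilbert--Varshamov bound, therefore yields $n$ lists of which any two share fewer than $t$ rooms.

Each room has a \emph{small} agent, of score $1$, who needs that room only. Each of the other $n-ps$ agents is \emph{large}, has score $1/2$, and needs any $t$ rooms from its own selected list. An optimal allocation serves every small agent who is not disqualified, since such an agent is worth more than a large agent occupying its room.

Let $\phi_i=\Prob(i\in S)$, which in one round does not depend on $L$. For a small agent $i$, condition \eqref{eq:det} with $L=\{i\}$ gives $1-(1+c)\phi_i\le\kappa/4$. Hence $\phi_i\ge3\kappa/4$.

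Now fix a large agent $i$, and let $P$ be the set of the $p$ small agents whose rooms are on its list. Then $\E|S\cap P|\ge3\kappa p/4$, and $|S\cap P|\le p$, so $\Prob(|S\cap P|\ge t)\ge\kappa/2$. Take $L=P\cup\{i\}$. If $|S\cap P|\ge t$ and $i\notin S$, then $i$ is the only large agent with enough vacant rooms, and it is served. Condition \eqref{eq:det} gives $\kappa/2-(1+c)\phi_i\le\kappa/4$.

Every agent thus has $\phi_i\ge\kappa^2/4$, and $B\ge\sum_i\phi_i\ge n\kappa^2/4$.
\end{proof}

For $k=\Theta(\log n)$, these instances need $\Omega(n)$ audits in one round, but only $O(\log^2n)$ sequential audits.

Quotas are an intermediate case. In a \emph{$d$-quota rule}, each agent has $d$ attributes, such as district and age group. Each value of each attribute has a cap. The rule serves a set of at most $k$ agents that respects all the caps and has maximum total score. We assume that ties are broken by a fixed perturbation, so that distinct sets have distinct totals.

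\begin{theorem}\label{thm:quota}
Every $d$-quota rule has a one-round DSIC policy with $\lceil k^d/c\rceil$ audits. If $k\ge(1+c)d$, there is a $d$-quota instance with $k+\binom kd$ agents in which every one-round DSIC policy has
\[
B\ge\frac1{(1+c)\,d!}\Bigl(\frac k{1+c}-d\Bigr)^d .
\]
\end{theorem}

\begin{proof}
For the upper bound, we dominate the rule by a substitutable one. We use the multilinear-algebra method for representative sets \citep{lovasz,marx,fomin}.

Fix an attribute $t$. For each of its values, choose a generic subspace of $\mathbb R^k$ whose dimension is the smaller of $k$ and that value's cap. Give each agent $i$ with that value a generic vector $v_{i,t}$ in the subspace. A set of agents then has independent vectors exactly when it has size at most $k$ and respects the caps of attribute $t$. Put $v_i=v_{i,1}\otimes\dots\otimes v_{i,d}\in\mathbb R^{k^d}$. Let $W'(R)$ be the set of $i\notin R$ such that $v_i$ is not spanned by the vectors of higher-scoring agents outside $R$. This is a greedy matroid rule, so it is a substitutable $k^d$-rule.

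Let $W$ be the set served by the quota rule when $R$ is disqualified. We claim that $W\subseteq W'(R)$. Fix $i\in W$. For each $t$, choose a linear functional $\lambda_t$ that vanishes on $v_{j,t}$ for all $j\in W\setminus\{i\}$, but not on $v_{i,t}$. Then $\lambda=\lambda_1\otimes\dots\otimes\lambda_d$ is nonzero on $v_i$. If $i\notin W'(R)$, some higher-scoring $j\notin R$ must have $\lambda(v_j)\ne0$. So $\lambda_t(v_{j,t})\ne0$ for every $t$. It follows that $j\notin W$ and that $(W\setminus\{i\})\cup\{j\}$ respects all the caps. This set has a higher total than $W$, a contradiction.

By Theorem~\ref{thm:subst}, $W'$ has a $0$-deterrent one-round policy with $\lceil k^d/c\rceil$ audits. By the claim, the same policy is $0$-deterrent for the quota rule.

For the lower bound, let every attribute take values in $[k]$, each with cap $1$. For $j\in[k]$, agent $j$ has attributes $(j,\dots,j)$ and score $1$. For each set $P=\{j_1<\dots<j_d\}\subseteq[k]$, agent $e_P$ has attributes $(j_1,\dots,j_d)$ and score $1/(2k)$. The rule serves every agent of $[k]$ who is not disqualified. When exactly $P$ is disqualified, it also serves $e_P$.

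Condition \eqref{eq:det} with $L=\{j\}$ gives $\Prob(j\in S)\ge1/(1+c)$. So $Z=|S\cap[k]|$ has mean at least $k/(1+c)$. With $L=P\cup\{e_P\}$, it gives $(1+c)\Prob(e_P\in S)\ge\Prob(P\subseteq S)$. Summing over $P$ and applying Jensen's inequality,
\[
(1+c)B\ge\E\binom Zd\ge\frac{\E\max(0,Z-d)^d}{d!}\ge\frac1{d!}\Bigl(\frac k{1+c}-d\Bigr)^d.\qedhere
\]
\end{proof}

\section{Conclusion}

With accurate audits and a positive fine, any rule that serves at most $k$ agents can be made truthful in dominant strategies without changing the rule or knowing the distribution of types. For fixed $c$ and $\ln^3n\ll k\ll n$, the worst-case budget is asymptotically $(k/c)\ln(n/k)$. Substitutable rules need only $\lceil k/c\rceil$ audits, all chosen in advance. Overlapping quotas and multi-unit needs can make such one-round policies far more expensive than sequential ones.

Several questions are left open. The rule in Theorem~\ref{thm:log} uses a lottery and does not maximize a total score. We do not know whether score-maximizing rules always admit $O(k)$ sequential audits for fixed $c$. We also do not know the best trade-off between audits and rounds when $n$ is much larger than $k^2$. Finally, our analysis relies on honest agents never failing an audit, and it would be useful to know what errors in auditing cost.

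\end{document}
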